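# A RANK-ONE PROOF OF THE COMPLETE RISK ORDER FOR GAUSSIAN-AFFINE FLOWS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much of a noise-to-data path must be controlled to expose a weakness in a representation? The main theorem of PROVER says that one representation has no larger optimal velocity risk than another on every Gaussian-affine flow exactly when its posterior error matrix is no larger at every precision. The original proof realizes an arbitrary precision and velocity metric on one path, then changes that path's clock. We show that it suffices to control one scalar. An explicit path, in which the gain of a single channel rises quickly, detects any failure of the matrix inequality. This proves the full theorem, including its restriction to smooth normalized paths with strictly increasing precision. The reachability theorem is no longer needed, although the same path formula also gives a short proof of it.

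## 1 INTRODUCTION

A flow-matching model predicts the velocity of a path from noise to data under squared loss (Lipman et al., 2023). Side information about the data, called a *report*, lowers the optimal loss. PROVER (Anonymous, ICLR 2027 submission, Theorem 2.1) characterizes when one report is at least as good as another on every Gaussian-affine path: the difference $D(\Lambda)$ of their posterior error matrices must be positive semidefinite at every precision $\Lambda$.

Sufficiency follows from Gaussian regression. For necessity, an inequality $v^\top D(\Lambda_\star)v<0$ must be turned into a path with negative total risk contrast. The path must be smooth, have the correct endpoints, be normalized, and have strictly increasing precision. PROVER obtains it from a reachability theorem. That argument solves a quadratic matrix equation, completes a positive matrix curve, adds an orthogonal lift and attaches endpoint collars. A change of clock then concentrates the risk near one time.

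We replace these steps by one formula. With $P=\Lambda_\star^{1/2}$ and $u=P^{-1}v$, take the path whose whitened signal matrix is

$$R_t=\frac{t}{1-t}\,P+s(t)\,uv^\top, \tag{1.1}$$

where the scalar $s$ makes a small, fast rise just after $t=1/2$.

**The two factors have separate jobs.** Any rank-one motion $uv^\top$ asks the predictor for $v^\top H$, where $H$ is the target. The right factor thus selects the error being tested, and the left factor is free. At $R=P$, this motion changes the precision $R^\top R$ at rate

$$(Pu)v^\top+v(Pu)^\top .$$

For the symmetric choice $u=v$, this matrix is indefinite unless $v$ is an eigenvector of $P$. For $u=P^{-1}v$, it is $2vv^\top\succeq0$. With the latter choice the rise can be arbitrarily fast while precision keeps increasing. Velocity risk is quadratic in speed, so a fast rise outweighs the rest of the path.

The theorems proved here are those of PROVER. Our contribution is the proof, which assumes no result from that paper.

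## 2 THE RISK ORDER AND A RANK-ONE WITNESS

Let $H$ be a square-integrable random vector in $\mathbb R^d$. The context $X$ and the reports $S_a,S_b$ take values in standard Borel spaces. The noise $Z\sim\mathcal N(0,I_d)$ is independent of $(H,X,S_a,S_b)$. For $\Lambda\succeq0$ and $j\in\{a,b\}$, set

$$\mathsf M_j(\Lambda)=\mathbb E\,\mathrm{Cov}(H\mid X,S_j,\Lambda^{1/2}H+Z),\qquad D(\Lambda)=\mathsf M_b(\Lambda)-\mathsf M_a(\Lambda).$$

The error removed by report $j$ is the no-report error matrix minus $\mathsf M_j$. Hence $D$ is the field written $D_{ab}$ in PROVER.

### 2.1 Velocity risk and the order theorem

A path $F=(A_t,B_t)_{0\le t\le1}$ of $d\times d$ matrices is *admissible* if:

- it is absolutely continuous on $[0,1]$ and $C^1$ on $(0,1)$, with square-integrable derivatives;
- $(A_0,B_0)=(I,0)$ and $(A_1,B_1)=(0,I)$;
- $A_t$ is invertible for $t<1$.

Its state is $Q_t=A_tZ+B_tH$ and its velocity is $V_t=\dot A_tZ+\dot B_tH$. Write

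$$R_t=A_t^{-1}B_t,\qquad \Lambda_t=R_t^\top R_t,\qquad K_t=A_t\dot R_t. \tag{2.1}$$

Call an admissible path *regular* if it is $C^\infty$ on $[0,1]$, satisfies $A_tA_t^\top+B_tB_t^\top=I$, and has $\dot\Lambda_t\succ0$ on $(0,1)$. The optimal risks and their contrast are

$$\mathcal R_j(F)=\int_0^1\mathbb E\|V_t-\mathbb E(V_t\mid Q_t,X,S_j)\|^2dt,\qquad \Delta(F)=\mathcal R_b(F)-\mathcal R_a(F).$$

Both risks are at most $\int_0^1\mathbb E\|V_t\|^2dt<\infty$. Gaussian regression (Section A.1) expresses their contrast as the absolutely convergent integral

$$\Delta(F)=\int_0^1\operatorname{tr}\{K_tD(\Lambda_t)K_t^\top\}\,dt. \tag{2.2}$$

A *Gaussian-affine quadratic task* consists of an observation $Y=\Phi H+\xi$, a target $T=\Psi H+\zeta$, and a loss $(T-f)^\top\Theta(T-f)$. The matrices $\Phi,\Psi$ and $\Theta\succeq0$ are deterministic and of any compatible sizes. The pair $(\xi,\zeta)$ is jointly Gaussian and independent of $(H,X,S_a,S_b)$, with $\Sigma=\mathrm{Cov}(\xi)\succ0$. Under report $j$, the predictor $f$ is a function of $(Y,X,S_j)$.

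**Theorem 2.1** (Complete flow-risk order; PROVER, Theorem 2.1). *These four conditions are equivalent:*

- *(i) $D(\Lambda)\succeq0$ for all $\Lambda\succ0$;*
- *(ii) $\Delta(F)\ge0$ for all admissible paths $F$;*
- *(iii) $\Delta(F)\ge0$ for all regular paths $F$;*
- *(iv) in every Gaussian-affine quadratic task, the Bayes risk under $a$ is at most that under $b$.*

*The field $D$ is continuous on $\{\Lambda\succeq0\}$, so (i) extends to singular precisions.*

We prove the cycle (i) ⇒ (iv) ⇒ (ii) ⇒ (iii) ⇒ (i). Only the last implication requires a construction.

### 2.2 Regular paths from scalar gains

Put $\tau(t)=t/(1-t)$. The following lemma reduces all the constraints on a regular path to conditions on scalar functions.

**Lemma 2.2** (Gain paths). *Let $P\succ0$ and let $u_1,\dots,u_d$ be an orthonormal basis. Let $s_1,\dots,s_d$ be smooth nondecreasing functions on $[0,1]$ that vanish at $0$. Then*

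$$R_t=\sum_{i=1}^d\{\tau(t)+s_i(t)\}\,u_iu_i^\top P,\qquad A_t=(I+R_tR_t^\top)^{-1/2},\qquad B_t=A_tR_t \tag{2.3}$$

*defines a pair $(A_t,B_t)$ on $[0,1)$ that extends to a regular path.*

Precision increases because it is a sum of fixed positive rank-one matrices with increasing weights. The data endpoint is correct because the bounded gains $s_i$ become negligible as $\tau\to\infty$ (Section A.2).

**Proposition 2.3** (Rank-one witness). *If $D(\Lambda_\star)\not\succeq0$ for some $\Lambda_\star\succ0$, then $\Delta$ is unbounded below on the paths (2.3) with $P=\Lambda_\star^{1/2}$ and $s_2=\dots=s_d=0$.*

These are the paths (1.1). During the rise, the integrand in (2.2) is a quadratic polynomial in $\dot s$ with negative leading coefficient. A rise of fixed small height completed in time $\varepsilon$ therefore contributes a negative term of order at least $1/\varepsilon$ (Section A.3).

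## 3 CONSEQUENCES OF THE CONSTRUCTION

**Reachability from $d$ gains.** Theorem 2.1 uses a single gain. Using all of them recovers PROVER's reachability theorem.

**Theorem 3.1** (Euclidean reachability; PROVER, Theorem 2.2). *Given $t_\star\in(0,1)$ and $\Lambda_\star,W_\star\succ0$, there is a regular path, depending only on these data, with*

$$R_{t_\star}=\Lambda_\star^{1/2},\qquad K_{t_\star}^\top K_{t_\star}=W_\star .$$

*Its coefficients can be taken real analytic on $[0,1]$. In particular, their derivatives are bounded.*

We use the same tangent at $t_\star$ as PROVER. After one diagonalization, it remains only to prescribe the value and slope of each scalar gain at that time (Section A.4).

**Fitted predictors.** The proof of Proposition 2.3 uses only the continuity of $D$ and the convergent identity (2.2). PROVER's equation (2.9) is an identity of the same form for frozen predictors, with another continuous field. It holds on normalized paths with $R_t$ invertible in the interior, which include all paths (2.3). Given that identity, our witness also supplies the necessity step of PROVER's Theorem 2.3.

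## 4 RELATED WORK

Comparing observations through their decision risks goes back to Blackwell (1953). PROVER introduced the order studied here and gave, to our knowledge, the only earlier proof of Theorem 2.1. We retain its regression identity, its normalization $A=(I+RR^\top)^{-1/2}$, and its use of high speed to make a local error dominate. The remaining steps compare as follows.

| Purpose | PROVER | This proof |
|---|---|---|
| Test a bad direction | Perturb to a full-rank metric and solve a quadratic matrix equation | Move along $P^{-1}vv^\top$ |
| Keep precision increasing | Apply a positive matrix completion lemma twice | Take $s$ nondecreasing |
| Handle noncommuting matrices | Sylvester identity and orthogonal lift | No step needed |
| Reach both endpoints | Attach scalar collars | Evaluate one formula |
| Make the integral negative | Construct and invert a clock | Shorten the rise of $s$ |
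| Prove continuity of $D$ | Total variation and truncation | Fatou's lemma |

Testing a quadratic functional with a small, steep variation is the classical method behind Legendre's necessary condition (Gelfand & Fomin, 1963). Liu et al. (2026) use separate scalar schedules on orthogonal subspaces and derive a matrix-weighted velocity loss. The paths (2.3) compose such a schedule with a fixed matrix $P$. Their precisions are simultaneously diagonalizable by congruence and need not commute.

The dependence of a linear Gaussian channel on its matrix precision alone is standard (Reeves et al., 2018). Continuity of the minimum mean-square error is studied by Wu & Verdú (2012) and Domanovitz & Khina (2025). Miolane (2018, Proposition 1.1.2) treats scalar precision and uses Fatou's lemma at precision zero. Our application of Fatou's lemma to two complementary terms is the usual device behind generalized dominated convergence (Pratt, 1960).

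## 5 CONCLUSION

A matrix inequality that fails does so along some vector, and a flow needs only to test that vector. Raising one channel gain performs this test while preserving every constraint on the path. The complete flow-risk order follows from this construction and Gaussian regression.

## A PROOFS OF THE ORDER AND OF REACHABILITY

Sections A.1–A.3 contain the whole proof of Theorem 2.1.

### A.1 Continuity and Gaussian regression

**Lemma A.1** (The error field). *Let $R\in\mathbb R^{k\times d}$, and let $Z'\sim\mathcal N(0,I_k)$ be independent of $(H,X,S_j)$. Then*

$$\mathbb E\,\mathrm{Cov}(H\mid X,S_j,RH+Z')=\mathsf M_j(R^\top R).$$

*Moreover, $\mathsf M_j$ is continuous on $\{\Lambda\succeq0\}$.*

*Proof.* Let $\mu$ be a regular conditional law of $H$ given $(X,S_j)$. It has a finite second moment almost surely. With $\varphi$ the standard Gaussian density, the posterior after observing $RH+Z'=y$ is

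$$\frac{\varphi(y-Rh)\,\mu(dh)}{p_R(y)},\qquad p_R(y)=\int\varphi(y-Rh)\,\mu(dh)>0.$$

Put $\Lambda=R^\top R$. This posterior is proportional to $\exp(h^\top R^\top y-\tfrac12h^\top\Lambda h)\,\mu(dh)$. It is therefore determined by $\mu$, $\Lambda$ and the statistic $\Lambda H+R^\top Z'$. Since $R^\top Z'\sim\mathcal N(0,\Lambda)$ is independent of $(H,X,S_j)$, the expected posterior covariance depends on $R$ only through $\Lambda$. This proves the first claim.

Now take $k=d$ and fix $v\in\mathbb R^d$. Let $m_R(y)$ and $\sigma_R^2(y)$ be the posterior mean and variance of $v^\top H$. Because $\varphi$ is bounded and continuous, dominated convergence shows that $p_R(y)$, $m_R(y)$ and $\sigma_R^2(y)$ are continuous in $R$. By Fatou's lemma, both

$$f(R)=\mathbb E\int\sigma_R^2(y)\,p_R(y)\,dy,\qquad g(R)=\mathbb E\int m_R(y)^2\,p_R(y)\,dy$$

are lower semicontinuous. Their sum is the finite constant $\mathbb E(v^\top H)^2$, so both are continuous. Thus $v^\top\mathsf M_j(\Lambda)v=f(\Lambda^{1/2})$ is continuous in $\Lambda$ for every $v$. Polarization gives continuity of the matrix. □

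**Lemma A.2** (Task risks). *In a Gaussian-affine quadratic task, put*

$$L=\mathrm{Cov}(\zeta,\xi)\Sigma^{-1},\qquad J=\Psi-L\Phi,\qquad \eta=\zeta-L\xi,\qquad \Lambda=\Phi^\top\Sigma^{-1}\Phi .$$

*The Bayes risk under report $j$ is*

$$\operatorname{tr}\{\Theta J\mathsf M_j(\Lambda)J^\top\}+\operatorname{tr}\{\Theta\,\mathrm{Cov}(\eta)\}. \tag{A.1}$$

*Proof.* Subtracting known means, we may assume that the noises are centered. The Gaussian vector $\eta$ is uncorrelated with $\xi$, and hence independent of $(\xi,H,X,S_j)$. Since $T=LY+JH+\eta$,

$$\mathrm{Cov}(T\mid Y,X,S_j)=J\,\mathrm{Cov}(H\mid Y,X,S_j)J^\top+\mathrm{Cov}(\eta).$$

The conditional mean minimizes the loss, so the Bayes risk is the expected trace of $\Theta$ times this matrix. Apply Lemma A.1 to $\Sigma^{-1/2}Y$, with $R=\Sigma^{-1/2}\Phi$. □

At an interior time of an admissible path, predicting $V_t$ from $Q_t$ is such a task, with

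$$\Phi=B_t,\quad \Psi=\dot B_t,\quad \xi=A_tZ,\quad \zeta=\dot A_tZ,\quad \Theta=I.$$

Here $L=\dot A_tA_t^{-1}$, $\eta=0$ and $\Lambda=\Lambda_t$. Also $J=\dot B_t-\dot A_tR_t=K_t$, because $B_t=A_tR_t$. The risk at time $t$ is therefore $\operatorname{tr}\{K_t\mathsf M_j(\Lambda_t)K_t^\top\}$. This function is continuous on $(0,1)$ and lies between $0$ and the integrable function $\mathbb E\|V_t\|^2$. Integrating and subtracting proves (2.2).

### A.2 Regularity of gain paths

*Proof of Lemma 2.2.* The matrix

$$\widetilde R_t=(1-t)R_t=tP+(1-t)\sum_is_i(t)\,u_iu_i^\top P$$

is smooth on $[0,1]$, with $\widetilde R_0=0$ and $\widetilde R_1=P$. Hence $(1-t)^2I+\widetilde R_t\widetilde R_t^\top$ is positive definite on all of $[0,1]$. The inverse square root is real analytic on positive definite matrices, so

$$N_t=\{(1-t)^2I+\widetilde R_t\widetilde R_t^\top\}^{-1/2}$$

is smooth on $[0,1]$, with $N_0=I$ and $N_1=P^{-1}$. In these terms,

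$$A_t=(1-t)N_t,\qquad B_t=N_t\widetilde R_t. \tag{A.2}$$

These coefficients are smooth on $[0,1]$ and run from $(I,0)$ to $(0,I)$. The matrix $A_t$ is invertible for $t<1$, and $A_tA_t^\top+B_tB_t^\top=N_tN_t^{-2}N_t=I$. Finally, orthonormality gives

$$\Lambda_t=\sum_i\{\tau(t)+s_i(t)\}^2\,(Pu_i)(Pu_i)^\top .$$

Each weight has a positive derivative on $(0,1)$, and the vectors $Pu_i$ form a basis. Thus $\dot\Lambda_t\succ0$. □

### A.3 A fast rise and the complete order

*Proof of Proposition 2.3.* Put $P=\Lambda_\star^{1/2}$. Choose $v$ with $v^\top D(\Lambda_\star)v<0$, scaled so that $u=P^{-1}v$ is a unit vector. For $0\le t<1$ and $x\ge0$, define

$$R(t,x)=\tau(t)P+x\,uv^\top,\qquad A(t,x)=(I+RR^\top)^{-1/2},\qquad \Lambda(t,x)=R^\top R.$$

Since $\Lambda(\tfrac12,0)=\Lambda_\star$ and $D$ is continuous, we can fix $\delta\in(0,\tfrac12)$ such that

$$v^\top D(\Lambda(t,x))\,v<0\quad\text{on the square }\ \mathcal S=[\tfrac12,\tfrac12+\delta]\times[0,\delta].$$

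For $0<\varepsilon<\delta$, choose a smooth nondecreasing function $s$ equal to $0$ on $[0,\tfrac12]$ and to $\delta$ on $[\tfrac12+\varepsilon,1]$. Apply Lemma 2.2 with $u_1=u$, $s_1=s$ and all other gains zero. Because $uu^\top P=uv^\top$, it gives a regular path $F_\varepsilon$ with $R_t=R(t,s(t))$.

Along this path, $K_t=\dot\tau\,AP+\dot s\,(Au)v^\top$. The integrand of (2.2) is therefore $\alpha\dot s^2+\beta\dot s+\gamma$, where

$$\alpha=\|Au\|^2\,v^\top D(\Lambda)v,\qquad \beta=2\dot\tau\,u^\top A^2PD(\Lambda)v,\qquad \gamma=\dot\tau^2\operatorname{tr}\{APD(\Lambda)PA\}.$$

These are continuous functions of $(t,x)$, independent of $\varepsilon$, evaluated at $x=s(t)$. On the compact square $\mathcal S$ we have $\alpha<0$. So there are constants $c,\kappa>0$ with $\alpha\le-2c$ and $|\beta|,|\gamma|\le\kappa$ on $\mathcal S$. For $t\in[\tfrac12,\tfrac12+\delta]$, the point $(t,s(t))$ lies in $\mathcal S$, and completing the square gives

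$$\alpha\dot s^2+\beta\dot s+\gamma\le C_1-c\,\dot s^2,\qquad C_1=\kappa+\frac{\kappa^2}{4c}.$$

Outside this time interval, the path does not depend on $\varepsilon$. That part of (2.2) is a fixed number $C_0$, finite by absolute convergence. Since $s$ rises by $\delta$ within time $\varepsilon$, Cauchy–Schwarz gives $\int\dot s^2dt\ge\delta^2/\varepsilon$. Hence

$$\Delta(F_\varepsilon)\le C_0+C_1\delta-\frac{c\,\delta^2}{\varepsilon}\longrightarrow-\infty\qquad(\varepsilon\downarrow0).\qquad\square$$

*Proof of Theorem 2.1.* Continuity of $D$ is Lemma A.1.

(i) ⇒ (iv). By continuity, $D(\Lambda)\succeq0$ for all $\Lambda\succeq0$. By (A.1), the risk under $b$ minus the risk under $a$ is $\operatorname{tr}\{\Theta JD(\Lambda)J^\top\}\ge0$.

(iv) ⇒ (ii). Velocity prediction at each interior time is a Gaussian-affine quadratic task. Integrate the resulting inequalities.

(ii) ⇒ (iii). Regular paths are admissible.

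(iii) ⇒ (i). If (i) fails, Proposition 2.3 gives a regular path with $\Delta<0$. □

### A.4 Prescribing the full velocity metric

*Proof of Theorem 3.1.* Put $P_\star=\Lambda_\star^{1/2}$, $C=(I+\Lambda_\star)^{-1/2}$ and

$$\Gamma=C^{-1}\big(CP_\star^{-1}W_\star P_\star^{-1}C\big)^{1/2}C^{-1}\succ0 .$$

Multiplying out gives $P_\star\Gamma C^2\Gamma P_\star=W_\star$. It suffices to find a path (2.3) with $R_{t_\star}=P_\star$ and $\dot R_{t_\star}=\Gamma P_\star$, since then $A_{t_\star}=C$ and $K_{t_\star}=C\Gamma P_\star$.

Write $\Gamma=\sum_i\gamma_iu_iu_i^\top$ in an orthonormal eigenbasis. Choose $n$ so large that $n>\tau(t_\star)$ and $n\gamma_i>\dot\tau(t_\star)$ for every $i$. Define increasing gains, vanishing at $0$, by

$$s_i(t)=\{n\gamma_i-\dot\tau(t_\star)\}\int_0^te^{k_i(x-t_\star)}\,dx .$$

As $k_i$ runs from $-\infty$ to $\infty$, the value $s_i(t_\star)$ decreases continuously from $\infty$ to $0$. Choose $k_i$ so that this value is $n-\tau(t_\star)$. At $t_\star$ we then have

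$$\tau+s_i=n,\qquad \dot\tau+\dot s_i=n\gamma_i .$$

Lemma 2.2 with $P=P_\star/n$ gives a regular path with $R_{t_\star}=P_\star$ and $\dot R_{t_\star}=\Gamma P_\star$. The gains are real analytic, so the coefficients (A.2) are real analytic on $[0,1]$. □
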